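# On Unlimited Sampling with Outliers and Irregular Clocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Unlimited Sampling Theorem recovers a bandlimited signal of dynamic range $\mathsf{DR}$ from its samples modulo $2\lambda$. To withstand noise of order $\lambda\,\mathsf{DR}^{-1/\alpha}$, it requires a uniform grid, an oversampling factor $L\ge 2^\alpha\pi e$, and data without outliers.

We let an adversary replace a fraction $\delta$ of the samples and prove that, for large $\mathsf{DR}$, the threshold for stable recovery is $(1-2\delta)L=1+\alpha$. For finite-energy signals, this is the threshold on every separated sampling set.

We then show that one arbitrarily small perturbation of the uniform grid attains the same threshold for all bounded bandlimited signals. Every window of $O(\log\mathsf{DR})$ samples can be unfolded without side information, in time polynomial in $\mathsf{DR}$. This window length has optimal order.

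**Index Terms:** Bandlimited functions, Beurling density, jitter, modulo sampling, outliers.

## I. Introduction

Oversampling protects a signal much as redundancy protects a codeword. A modulo converter spends this redundancy on dynamic range. We determine how much is needed when some samples are also wrong.

### A. The Unlimited Sampling Theorem and Its Bottlenecks

Let $g$ have bandwidth $\Omega$ and amplitude at most $\beta$. Let $\mathscr M_\lambda$ denote reduction modulo $2\lambda$ into $[-\lambda,\lambda)$. For a sampling period $T$, put
$$L=\frac{\pi}{\Omega T},\qquad \mathsf{DR}=\frac\beta\lambda .$$
Bhandari, Krahmer and Raskar [1, Theorems 2 and 3] recover a finite-energy $g$ from $\mathscr M_\lambda(g(kT))$ when $L\ge2\pi e$. For $\alpha\in\mathbb N$, they tolerate noise up to $\frac\lambda4(2\,\mathsf{DR})^{-1/\alpha}$ when $L\ge 2^\alpha\pi e$.

Their method uses finite differences. It depends on equal spacing, needs a rate exponential in $\alpha$, and reads about $6\,\mathsf{DR}$ samples to fix its summation constants. Robustness to outliers is posed as an open problem in [1].

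### B. A Solution via Prediction and Jitter

If two signals fit the same data, their difference is close to $2\lambda\mathbb Z$ wherever neither fit has an outlier. Those sampling times form an irregular set, even on a uniform grid. We therefore prove a prediction inequality with the optimal exponent on arbitrary separated sets.

Prediction needs a place to start. For finite-energy signals, the tail supplies one. For other signals, we show that a small known jitter exposes every wrong start.

### C. Contributions and Overview of Results

**C1)** We give matching necessary and sufficient conditions for recovery under noise and outliers, on every separated sampling set (Theorems 1 and 2).

**C2)** We prove that a single jittered grid attains the threshold locally, with no decay assumption, for all parameter values at once (Theorem 3).

**C3)** We give an explicit decoder for that grid and a guarantee for unbounded noise.

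**Theorem (Unlimited Sampling with Outliers, summary).** *Suppose a fraction $\delta$ of the modulo samples is arbitrary and the others carry noise at most $\lambda\,\mathsf{DR}^{-1/\alpha}$. For large $\mathsf{DR}$, a finite-energy signal can be recovered with error proportional to the noise if*
$$(1-2\delta)L>1+\alpha. \tag{1}$$
*This is impossible if $(1-2\delta)L<1+\alpha$. On a suitable jittered grid, (1) suffices to unfold any bounded bandlimited signal from $O(\log\mathsf{DR})$ consecutive samples, up to a multiple of $2\lambda$.*

For $\alpha=1$, the rate $L=2\pi e$ of [1] thus allows 44% outliers. For $\alpha=4$, [1] needs $L\approx137$ with no outliers, whereas any $L>10$ allows 25%.

### D. Related Problems in Other Fields and Recent Work

- **Finite differences.** Yan et al. [2] sharpen [1] to the condition $(\Omega T)^N\beta+2^Nb<\lambda$, where $N$ is the difference order and $b$ the noise bound. At our noise level this requires $L>2^\alpha\pi$. Their guarantee under jitter needs a rate that grows with $\mathsf{DR}$.

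- **Prediction.** Romanov and Ordentlich [3] unfold noiseless uniform samples at every $L>1$, given a tail bound or some unfolded samples. Ordentlich et al. [4] treat quantized Gaussian processes. We take successive unfolding and the two-level prediction filter from these works. Sufficiency of $L>1+\alpha$ on a uniform grid, with no outliers and a known start, is essentially implicit in them. We do not claim that case.

- **Irregular sampling.** Romero and Shafkulovska [5] prove $\ell^2$-stability for signals of bounded energy on separated sets above the Nyquist density. They also prove instability on uniform grids without an energy bound. Their theorems give no noise exponent and do not cover outliers.

- **Impulsive errors.** The Fourier–Prony method [6] handles non-ideal folds, at a rate that grows with the number of folds. Without folding, error correction by oversampling is classical [7]. The factor $1-2\delta$ is that of the Singleton bound.

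- **Classical tools.** Random sampling times have long been used against aliasing [8]. Our converse is a packing argument in the manner of [9]. Moving zeros with a rational factor is an old device [10].

### E. Organization of this Paper

Section II fixes the model. Section III proves the lower bounds. Section IV contains the recovery theorems and the algorithm, and Section V concludes.

### F. Notation

Let $\mathcal B_\Omega$ be the real bounded functions with spectrum in $[-\Omega,\Omega]$, and let $\mathsf{PW}_\Omega=\mathcal B_\Omega\cap L^2$. We write $\|\cdot\|$ for the supremum norm on $\mathbb R$ and $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$. We use three standard facts [11].

- $\mathcal B_\Omega$ consists of the entire functions of exponential type at most $\Omega$ that are real and bounded on $\mathbb R$.
- An entire function of type at most $\Omega$ that is bounded by $M$ on a horizontal line is bounded by $Me^{\Omega r}$ at distance $r$ from it.
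- Bernstein's inequality $\|h'\|\le\Omega\|h\|$ holds on $\mathcal B_\Omega$.

A set is *$q$-separated* if its points are at least $q$ apart. Its lower Beurling density is $D^-(\Lambda)=\liminf_{R\to\infty}\inf_x|\Lambda\cap[x,x+R]|/R$. A *block* $I$ is a set of consecutive integers, possibly infinite, and $\bar I=(\inf I-\frac12,\sup I+\frac12)$.

In all proofs and in Algorithm 1 we normalize $T=2\lambda=1$ and put $\rho=1/L$, so that $\Omega=\pi\rho$.

## II. Clocks and Corrupted Modulo Samples

### A. Mathematical Model

Fix $0<q\le1$, $w\ge1$ and $0\le\delta<\frac12$.

1) A *clock* is a known sequence $(t_k)_{k\in\mathbb Z}$ with
$$t_{k+1}-t_k\ge qT,\qquad t_{k+j}-t_k\le(j+w)T\quad(j\ge1).$$
The grid $T\mathbb Z$ is a clock. So is every separated set with $D^->1/T$, for suitable $q$ and $w$.

2) A set $E\subset\mathbb Z$ is *sparse* if $|E\cap I|\le\delta|I|+w$ for every finite block $I$. Thus $\delta$ is the outlier fraction and $w$ limits bursts.

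3) The data are $y[k]=\mathscr M_\lambda(g(t_k))+\eta[k]$. The noise satisfies $|\eta[k]|\le b$ outside an unknown sparse set and is arbitrary on it.

We say that $f\in\mathcal B_\Omega$ *explains* $y$ on a block $I$ if $\|f\|\le\beta$ and, for some sparse $E$,
$$\operatorname{dist}\big(y[k]-f(t_k),2\lambda\mathbb Z\big)\le b\qquad(k\in I\setminus E).$$
The true signal explains its data. Recovery is therefore possible whenever all explanations are close to each other.

### B. The Structure of Ambiguities

Call $S\subset I$ *$(d,\ell)$-thick* in $I$ if $|S\cap I'|\ge d|I'|-\ell$ for all finite blocks $I'\subset I$. Call $\Lambda\subset\mathbb R$ *$(d,\ell)$-dense* in an interval $J$ if every bounded open interval $J'\subset J$ contains at least $d|J'|-\ell$ points of $\Lambda$.

**Proposition 1.** *Let $T=2\lambda=1$, and let $g,\tilde g$ explain the same data on $I$. Then $h=\tilde g-g$ satisfies $\|h\|\le\mathsf{DR}$, and $\operatorname{dist}(h(t_k),\mathbb Z)\le2b$ for all $k$ in a $(1-2\delta,2w)$-thick set $S$. If $I=\mathbb Z$, then $\{t_k\}_{k\in S}$ is $(1-2\delta,4w)$-dense in $\mathbb R$.*

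*Proof.* Remove both outlier sets from $I$ to obtain $S$. An interval containing exactly $j$ sampling times has length at most $j+1+w$. At least $(1-2\delta)j-2w$ of those times have indices in $S$. ∎

## III. On Identifiability in the Presence of Outliers

We use Beurling's sampling theorem [12]: if $\Lambda$ is separated and $D^-(\Lambda)>\rho$, there is $B$ such that $\|f\|\le B\sup_\Lambda|f|$ for all $f\in\mathcal B_{\pi\rho}$.

**Theorem 1 (Necessary Condition).** *Let $(t_k)_{k\in\mathbb Z}$ be increasing and separated, with $D^-\le1/T$. Let $\alpha>0$, $(1-2\delta)L<1+\alpha$ and $b=\lambda\,\mathsf{DR}^{-1/\alpha}$. For all large $\mathsf{DR}$, there is $h\in\mathsf{PW}_\Omega$ with $\lambda\le\|h\|\le\beta$ that can produce the same data as the zero signal, even with $w=1$.*

*Proof.* The set $\{k:\lfloor2\delta(k+1)\rfloor>\lfloor2\delta k\rfloor\}$ meets each finite block $I$ in $2\delta|I|$ points, up to an error of one. Assign its elements alternately to $E_1$ and $E_2$. Both sets are sparse, and $\Lambda_0=\{t_k:k\notin E_1\cup E_2\}$ has $D^-(\Lambda_0)\le1-2\delta<(1+\alpha)\rho$.

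If $D^-(\Lambda_0)\le\rho$, add an arithmetic progression of suitable density, moving its points slightly to keep the union separated. In either case we obtain a separated $\Lambda\supset\Lambda_0$ and numbers $D$ and $\rho_0<\rho$ with
$$\rho<D^-(\Lambda)<D<(1+\alpha)\rho_0 .$$
Let $B$ be Beurling's constant for $\Lambda$. Put $\varphi(t)=\operatorname{sinc}(\rho_0t)\operatorname{sinc}((\rho-\rho_0)t)$ and $M=\lfloor c\beta/b\rfloor$. For finitely supported $a$ with entries in $\{0,\dots,M-1\}$, define
$$f_a(t)=2Bb\sum_ja_j\,\varphi(t-j/\rho_0).$$
Since $\varphi(t)=O(t^{-2})$, a small fixed $c$ ensures $\|f_a\|\le\beta/2$. Also $|f_a|\le b/2$ at distance at least $R$ from $\{j/\rho_0:a_j\ne0\}$, for some $R$ independent of $a$.

We have $M\asymp b^{-(1+\alpha)}$, so $M^{\rho_0}>\lceil1/b\rceil^D$ for large $\mathsf{DR}$. Fix such a $\mathsf{DR}$. There are arbitrarily long intervals $J$ with $|\Lambda\cap J|\le D|J|$. Using only nodes $j/\rho_0$ at distance at least $R$ from $\mathbb R\setminus J$ gives $M^{\rho_0|J|-O(1)}$ functions $f_a$.

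Cut $\mathbb R/\mathbb Z$ into $\lceil1/b\rceil$ equal arcs. For long $J$, two of these functions fall in the same arc at every point of $\Lambda\cap J$. Their difference $h$ is within $b$ of $\mathbb Z$ on all of $\Lambda$. Since $f_a(j/\rho_0)=2Bba_j$, we have $\|h\|\ge2Bb$, and so $\sup_\Lambda|h|\ge2b$. Hence $h$ is within $b$ of a nonzero integer somewhere, and $\|h\|\ge1-b\ge\frac12$.

Set $y[k]=\mathscr M_\lambda(h(t_k))$ on $E_1$ and $y[k]=0$ elsewhere. The zero signal produces $y$ with outliers $E_1$, and $h$ produces it with outliers $E_2$. ∎

Two further obstructions concern local recovery.

**Proposition 2.** *(a) If $t_k=kT$ and $L\le3$, a nonconstant function in $\mathcal B_\Omega$ has all modulo samples equal to zero.*

*(b) Let $|t_k-kT|\le T/4$, $L\ge1$ and $2\le|I|\le\log\mathsf{DR}/\log(8eL)$. Some $h\in\mathcal B_\Omega$ with $\|h\|\le\beta$ vanishes at every $t_k$, $k\in I$, and reaches modulus $\lambda$ between any two of these points.*

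*Proof.* For (a), take $4\lambda\cos(\pi t/(3T))$. For (b), put $n=|I|$ and $h(t)=\beta\prod_{k\in I}\sin\frac{\pi\rho(t-t_k)}{2n}$. At a half-integer $t$ between the samples, the $j$-th nearest $t_k$ has distance between $j/8$ and $n$. Hence $|h(t)|\ge\beta\,n!\,(\rho/(8n))^n\ge\beta(8eL)^{-n}\ge\lambda$. ∎

## IV. Recovery Conditions and a Reconstruction Algorithm

### A. Overview of the Recovery Scheme

By Proposition 1, we must show that the integers nearest to $h(t_k)$, $k\in S$, are all equal. We first prove that equality on a stretch of length $O(\log\mathsf{DR})$ spreads to all of $S$. We then find such a stretch, using either decay or jitter.

### B. Towards a Recovery Guarantee on Every Clock

**Lemma 1 (Prediction and Interpolation).** *Let $0<\rho<d\le1$, $0<q\le1$ and $\theta>\rho/d$. There is $C_*\ge2/d$, depending only on these numbers, with the following property. Let $\ell\ge1$, $p\ge0$ and $h\in\mathcal B_{\pi\rho}$, and suppose $|h|\le\epsilon$ on a $q$-separated set $\Lambda$.*

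*(a) If $\Lambda$ is $(d,\ell)$-dense in $(t,t+C_*p)$ or in $(t-C_*p,t)$, then*
$$|h(t)|\le e^{C_*\ell+\theta p}\big(\epsilon+e^{-p}\|h\|\big).$$

*(b) If $\Lambda$ is $(d,\ell)$-dense in $(t-C_*p,t+C_*p)$, then*
$$|h(t)|\le e^{C_*\ell}\big(\epsilon+e^{-p}\|h\|\big).$$

*Proof.* Both claims are trivial for $p\le2\ell$, and rounding $p$ up only affects $C_*$. So let $p>2\ell$ be an integer. We may assume $t=0$ and $\epsilon\le\|h\|$, and in (a) that the interval lies to the right.

Fix $\tau>0$ with $\theta_0=(\rho+\tau)/d<\min(1,\theta)$. Put $n=\lceil p/\tau\rceil$ and $W(x)=\operatorname{sinc}^p(\tau x/p)$. Then
$$W\in\mathcal B_{\pi\tau},\qquad W(0)=\|W\|=1,\qquad |W(x)|\le e^{-p}(n/x)^2\quad(|x|\ge n). \tag{2}$$

*Step 1: Matching with a grid.* Let $s_k=k/d$. Let $\mathcal K=\{1,\dots,n\}$ in (a) and $\mathcal K=\{\pm1,\dots,\pm n\}$ in (b). Assign to $k>0$ the interval $(s_k,s_k+(\ell+1)/d)$, and to $-k$ its reflection. For large $C_*$, these intervals lie where $\Lambda$ is dense.

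A connected union of $j$ of them has length at least $(j+\ell)/d$, so it contains at least $j$ points of $\Lambda$. Hall's marriage theorem gives distinct points $x_k\in\Lambda$, $k\in\mathcal K$, one in each interval.

*Step 2: Moving the nodes.* Put
$$\Theta(z)=\prod_{k\in\mathcal K}\frac{z-s_k}{z-x_k},\qquad \mu=\Big\lceil\frac{4(\ell+1)}{qd}\Big\rceil,\qquad K=\binom{2n+\mu}{\mu}.$$
Suppose $z\in\mathbb C$ is at least $q/2$ from every $x_k$. Its $j$-th nearest node is then at distance at least $jq/4$, so
$$|\Theta(z)|\le\prod_{j=1}^{2n}(1+\mu/j)=K.$$
Exchanging the roles of $s_k$ and $x_k$ gives $|\Theta(0)|\ge1/K$.

By the maximum principle, $\psi_j(z)=(z-x_j)\Theta(z)$ is bounded by $Kq/2$ on the disc $|z-x_j|\le q/2$. Put $r_j=\psi_j(x_j)$ and
$$F(z)=\Theta(z)h(z)-\sum_{j\in\mathcal K}\frac{r_j\,h(x_j)}{z-x_j}.$$
The poles cancel and $\Theta\to1$ at infinity, so $F\in\mathcal B_{\pi\rho}$. We claim that
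$$\|F\|\le CnK\|h\|,\qquad |h(0)|\le K|F(0)|+nK^2\epsilon,\qquad |F(s_k)|\le2nK\epsilon\quad(k\in\mathcal K). \tag{3}$$
The first bound follows from $|F|\le(e^\pi+n)K\|h\|$ on the line $\operatorname{Im}z=1$. The second follows from $|x_j|\ge1$ and $|r_j|\le K/2$.

For the third, suppose first that $s_k$ is not one of the $x_j$. Then $\Theta(s_k)=0$, and $|r_j|\le K|s_k-x_j|$ for every $j$. This last inequality is Schwarz's lemma for $\psi_j$ if $s_k$ lies in its disc, and is immediate otherwise. If instead $s_k=x_i$, then $r_i=0$, and $|\Theta(s_k)h(s_k)|\le K\epsilon$ by the maximum principle. Each other term is also at most $K\epsilon$. This proves (3).

*Step 3: Filtering on the grid.* Let $a_k=F(s_k)W(s_k)$ for $k\in\mathbb Z$. By (2),
$$\sum_k|a_k|\le5n\|F\|,\qquad\sum_{|k|>n}|a_k|\le2ne^{-p}\|F\|.$$
By Poisson summation, $\hat a(\omega)=\sum_k a_ke^{-ik\omega}$ vanishes for $\pi\theta_0\le|\omega|\le\pi$.

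In case (a), use the filter of [3]. This is the outer function $H(z)=\sum_{k\ge0}H_kz^k$ with $H(0)>0$ whose boundary modulus is $e^{(\theta_0-1)p}$ for $|\omega|\le\pi\theta_0$ and $e^{\theta_0p}$ elsewhere. The mean of $\log|H|$ is zero, so $H_0=1$. Also $|H_k|\le e^{\theta_0p}$. Parseval's identity gives
$$\Big|\sum_{k\ge0}H_ka_k\Big|=\Big|\frac1{2\pi}\int_{-\pi}^{\pi}\hat a(\omega)H(e^{i\omega})\,d\omega\Big|\le5n\,e^{(\theta_0-1)p}\|F\|.$$
Solving for $a_0=F(0)$ and using (3), we get
$$|h(0)|\le Cn^2K^2e^{\theta_0p}\big(\epsilon+e^{-p}\|h\|\big). \tag{4}$$
In case (b), $\hat a(\pi)=0$ gives $|a_0|\le\sum_{k\ne0}|a_k|$. So (4) holds without the factor $e^{\theta_0p}$.

The binomial theorem gives $K\le(1+s)^{2n+\mu}s^{-\mu}$ for all $s>0$. Hence, for each $\gamma>0$, we have $Cn^2K^2\le e^{\gamma p+C_\gamma\ell}$. Taking $\gamma=\theta-\theta_0$ proves (a).

*Step 4: Removing the factor $e^{\gamma p}$ in (b).* Suppose first that $\Lambda$ is $(d,\ell)$-dense in $\mathbb R$. Apply the two-sided estimate at every point with $\gamma=\frac12$. Take $p$ of order $\ell$, large enough that the coefficient of $\|h\|$ is at most $\frac12$. This yields
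$$\|h\|\le e^{C\ell}\sup_\Lambda|h|. \tag{5}$$
The same argument applies with $\rho+\tau<d$ in place of $\rho$.

In general, apply (5) to $hW$ and the set $(\Lambda\cap(-n,n))\cup\{k\in\mathbb Z:|k|>n\}$. This set is $q$-separated and $(d,\ell+2)$-dense in $\mathbb R$. On it, $|hW|\le\epsilon+e^{-p}\|h\|$ by (2). This proves (b). ∎

**Proposition 3 (Propagation).** *Let $\alpha,\rho>0$, $(1+\alpha)\rho<d\le1$ and $0<q\le1$. There are $\sigma,c_0\in(0,1)$ and $C_0$ such that the following holds for all large $N$. Let $\Lambda$ be a $q$-separated subset of an open interval $J$, and let it be $(d,c_0N)$-dense in $J$. Let $h\in\mathcal B_{\pi\rho}$ satisfy*
$$\|h\|\le2e^{\alpha N},\qquad\operatorname{dist}(h(x),\mathbb Z)\le2e^{-N}\quad(x\in\Lambda).$$
*Suppose the integer nearest to $h(x)$ is $m$ for all $x\in\Lambda$ in some subinterval of $J$ of length $C_0N$. Then $|h-m|\le e^{-\sigma N}$ on $J$.*

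*Proof.* Choose $\theta$ with $\rho/d<\theta<1/(1+\alpha)$. With $C_*$ from Lemma 1, put
$$p=(1+\alpha)N,\qquad 3\sigma=1-\theta(1+\alpha),\qquad c_0=\sigma/C_*,\qquad C_0=2C_*(1+\alpha).$$
The subinterval contains a point of $\Lambda$, so $\|h-m\|\le5e^{\alpha N}$.

Let $t$ be an endpoint of an open interval in $J$ of length $C_*p$. Suppose that $|h-m|\le2e^{-N}$ at the points of $\Lambda$ in that interval. Lemma 1(a) gives
$$|h(t)-m|\le e^{\sigma N+\theta p}\cdot7e^{-N}=7e^{-2\sigma N}\le e^{-\sigma N}. \tag{6}$$
If $t\in\Lambda$, this forces $|h(t)-m|\le2e^{-N}$. Induction to the right and to the left gives that bound on all of $\Lambda$. Since $|J|\ge2C_*p$, (6) then applies to every $t\in J$. ∎

**Theorem 2 (Unlimited Sampling Theorem with Outliers).** *Let $\alpha>0$ and assume (1). There is $C=C(L,\delta,\alpha,q)$ such that the following holds on every clock. Suppose*
$$\mathsf{DR}\ge e^{Cw},\qquad b\le\lambda\,\mathsf{DR}^{-1/\alpha}. \tag{7}$$
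*If $g,\tilde g\in\mathsf{PW}_\Omega$ explain the same data on $\mathbb Z$, then*
$$\|\tilde g-g\|\le\min\{\lambda/2,\ e^{Cw}b\}.$$

*Proof.* Put $d=1-2\delta$ and $N=\alpha^{-1}\log\mathsf{DR}$. For large $C$, the number $N$ is large and $4w\le c_0N$. Take $h$ and $\Lambda=\{t_k\}_{k\in S}$ from Proposition 1.

Since $h\in\mathsf{PW}_\Omega$ tends to zero at infinity, its nearest integers vanish on a half-line. Proposition 3 gives $\|h\|\le e^{-\sigma N}\le\frac14$. Hence $|h|\le2b$ on $\Lambda$, and (5) with $\ell=4w$ finishes the proof. ∎

In particular, $\tilde g(t_k)+\mathscr M_\lambda(y[k]-\tilde g(t_k))=g(t_k)+\eta[k]$ at every non-outlier. This is the form of recovery obtained in [1]. For $b=0$, recovery is exact despite the outliers. A small dynamic range is covered by enlarging $\beta$ until the first condition in (7) holds.

Condition (1) is strict, so $T$ may be increased slightly. Theorems 1 and 2 therefore match on every separated set, with $L=\pi D^-/\Omega$.

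### C. Recovery from Short Windows

From now on, $t_k=(k+u_k)T$ with $|u_k|\le\kappa\le\frac14$. In normalized units, these times are $\frac12$-separated. An interval $(x,x')$ contains $t_k$ for every integer $k\in(x+\frac14,x'-\frac14)$. Hence
$$S\text{ is }(d,\ell)\text{-thick in }I\ \Longrightarrow\ \{t_k\}_{k\in S}\text{ is }(d,\ell+2)\text{-dense in }\bar I. \tag{8}$$

A steep function is rarely close to an integer.

**Lemma 2.** *Let $P$ be a real polynomial of degree at most $N$, where $N\ge1$, and let $0<s\le1$. In an interval of length at most one, the set where $|P'|\ge s$ and $\operatorname{dist}(P,\mathbb Z)\le\epsilon$ has measure at most $8N\epsilon/s$.*

*Proof.* Cut the interval at the zeros of $P''$ and $P'\pm s$, ignoring any of these polynomials that vanishes identically. This gives at most $3N$ pieces.

Consider a piece $U$ on which $|P'|\ge s$. The function $\phi=1/|P'\circ P^{-1}|$ is monotone on $P(U)$, is at most $1/s$, and has integral $|U|$. Extend it by zero. The piece contributes at most
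$$\int_{-\epsilon}^\epsilon\sum_{j\in\mathbb Z}\phi(v+j)\,dv\le2\epsilon\,(|U|+1/s).$$
Summing over the pieces proves the claim. ∎

**Proposition 4 (Rigidity under Jitter).** *Let $\alpha,\rho,\kappa>0$ and $(1+\alpha)\rho<d\le1$. Let $t_k=k+u_k$, with the $u_k$ independent and uniform on $[-\kappa,\kappa]$. There are $c_1>0$ and $C_1\in\mathbb N$ such that, for all large integers $N$ and every block $I$ of length $C_1N$, the following event has probability at most $e^{-N^2}$.*

*$\mathcal E(I,N)$: there are a $(d,c_1N)$-thick set $S\subset I$, a function $h\in\mathcal B_{\pi\rho}$ with $\|h\|\le e^{\alpha N}$, and integers $(m_k)_{k\in S}$, not all equal, such that $|h(t_k)-m_k|<e^{-N}$ on $S$.*

*Proof.* Use the constants from the proof of Proposition 3 with $q=\frac12$. Put $c_1=c_0/12$ and $C_2=\lceil2C_0\rceil$. Choose an integer $M$ with $\sigma c_1M/3\ge\alpha C_2+2$, and put $C_1=(M+1)C_2$. Split $I$ into consecutive blocks $I_0,\dots,I_M$ of length $C_2N$.

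*Step 1: Many samples are steep.* Let $(S,h,(m_k))$ be as in the event. Call $k\in S$ *steep* if $|h'(t_k)|>e^{-\sigma N/2}$. We claim that every $I_j$ contains at least $c_1N$ steep indices.

Otherwise, by (8), the times of the non-steep indices of $S$ are $(d,3c_1N)$-dense in $\bar I_j$. Apply Lemma 1(b) to $h'$ with $p=(1+\alpha)N$. On the central subinterval of $\bar I_j$ of length $C_0N$, it gives
$$|h'|\le e^{\sigma N/4}\big(e^{-\sigma N/2}+\pi e^{-N}\big)\le5e^{-\sigma N/4}.$$
For large $N$, the $m_k$ are therefore equal on that subinterval. By Proposition 3 they are equal on all of $S$, a contradiction.

*Step 2: Counting starts.* A *start* consists of a $(d,c_1N)$-thick set $S\subset I$, a set $S'\subset S\setminus I_0$ with $|S'|\ge c_1MN$, and integers $(m_j)_{j\in S\cap I_0}$ of modulus at most $e^{\alpha N}+1$. There are at most
$$3^{C_1N}\,(3e^{\alpha N})^{C_2N} \tag{9}$$
starts. Fix one.

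For $k\in S'$, let $\mathcal H_k$ consist of all $h\in\mathcal B_{\pi\rho}$ with $\|h\|\le e^{\alpha N}$ such that
$$|h(t_j)-m_j|<e^{-N}\ \ (j\in S\cap I_0),\qquad\operatorname{dist}(h(t_j),\mathbb Z)<e^{-N}\ \ (j\in S,\ j<k).$$
This class depends only on $(u_j)_{j<k}$. Let $\mathcal A_k$ be the event that some $h\in\mathcal H_k$ satisfies
$$\operatorname{dist}(h(t_k),\mathbb Z)<e^{-N},\qquad|h'(t_k)|>e^{-\sigma N/2}.$$
Both $\mathcal A_k$ and $\mathcal E(I,N)$ are unions of sets defined by finitely many strict inequalities in the $u_j$. They are therefore open, and in particular measurable. By Step 1, $\mathcal E(I,N)$ implies $\bigcap_{k\in S'}\mathcal A_k$ for some start.

*Step 3: A start rarely survives.* Fix $(u_j)_{j<k}$. If $\mathcal H_k$ is empty, $\mathcal A_k$ cannot occur. Otherwise fix $h_*\in\mathcal H_k$.

For any $h\in\mathcal H_k$, the integers nearest to $(h-h_*)(t_j)$ vanish for $j\in S\cap I_0$. The set $\{t_j:j\in S,\ j<k\}$ is $(d,c_1N+3)$-dense in $(\min I-\frac12,k+\frac12)$. Proposition 3 thus gives
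$$|h-h_*|\le e^{-\sigma N}\quad\text{on }J_k=[k-\tfrac14,k+\tfrac14].$$

Let $P$ and $P_*$ be the Taylor polynomials of degree $N$ of $h$ and $h_*$ at $k$. By Bernstein's inequality, the remainders and their derivatives are at most $\pi^{N+1}e^{\alpha N}/N!\le e^{-N}$ on $J_k$. Hence $|P-P_*|\le3e^{-\sigma N}$ there. Markov's polynomial inequality gives $|P'-P_*'|\le12N^2e^{-\sigma N}$ on $J_k$. For large $N$, the event $\mathcal A_k$ therefore implies
$$\operatorname{dist}(P_*(t_k),\mathbb Z)\le3e^{-\sigma N},\qquad|P_*'(t_k)|\ge\tfrac12e^{-\sigma N/2}.$$

The polynomial $P_*$ does not depend on $u_k$. By Lemma 2, the conditional probability of $\mathcal A_k$ is at most $24Ne^{-\sigma N/2}/\kappa\le e^{-\sigma N/3}$. Since $\mathcal A_k$ depends only on $(u_j)_{j\le k}$, successive conditioning gives
$$\mathbb P\Big(\bigcap_{k\in S'}\mathcal A_k\Big)\le e^{-\sigma c_1MN^2/3}\le e^{-(\alpha C_2+2)N^2}.$$
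Multiplying by (9) gives $e^{-2N^2+O(N)}\le e^{-N^2}$. ∎

**Theorem 3 (Local Unlimited Sampling Theorem).** *For every $\kappa\in(0,\frac14]$ there is one sequence $(u_k)$ with $|u_k|\le\kappa$ such that the clock $t_k=(k+u_k)T$ has the following property.*

*For all $L$, $\delta$ and $\alpha>0$ satisfying (1), there is $C=C(L,\delta,\alpha,\kappa)$ as follows. Assume (7), and let $I$ be any block with $|I|\ge C\log\mathsf{DR}$. If $g,\tilde g\in\mathcal B_\Omega$ explain the same data on $I$, then for one integer $m$ and all $t\in T\bar I$,*
$$|\tilde g(t)-g(t)-2\lambda m|\le\min\Big\{\frac\lambda2,\ e^{Cw}\big(b+\beta e^{-r(t)/C}\big)\Big\}. \tag{10}$$
*Here $r(t)$ is the distance from $t/T$ to $\mathbb R\setminus\bar I$, with $r=\infty$ when $I=\mathbb Z$.*

*Proof.* *Choice of the clock.* We use the Lovász local lemma [13, Lemma 5.1.1]. Consider finitely many events, each determined by some of a family of independent variables. Suppose weights $x(\mathcal E)\in[0,1)$ satisfy
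$$\mathbb P(\mathcal E)\le x(\mathcal E)\prod_{\mathcal E'}(1-x(\mathcal E')),$$
where the product is over the other events that share a variable with $\mathcal E$. Then some outcome avoids all the events.

Enumerate the positive rational triples $(\rho_i,d_i,\alpha_i)$ with $(1+\alpha_i)\rho_i<d_i\le1$. For the $i$-th triple, take all events $\mathcal E(I,N)$ of Proposition 4 with $N\ge N_i$. Give each the weight $2^{|I|}e^{-N^2}$. The events involving any one $u_k$ have total weight
$$\sum_i\sum_{N\ge N_i}C_{1,i}N\,2^{C_{1,i}N}e^{-N^2},$$
which is at most $\frac12$ if the $N_i$ are large enough.

The product in the local lemma is then at least $2^{-|I|}$. So every finite subfamily of the events can be avoided. The events are open and $[-\kappa,\kappa]^{\mathbb Z}$ is compact, so one sequence avoids them all.

*Recovery.* Choose $i$ with $\rho_i\ge\rho$, $d_i\le1-2\delta$ and $\alpha_i>\alpha$. Put $N=\lceil\alpha_i^{-1}\log\mathsf{DR}\rceil$. For large $C$,
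$$N\ge N_i,\qquad\mathsf{DR}\le e^{\alpha_iN},\qquad2b<e^{-N},\qquad2w\le c_{1,i}N,\qquad|I|\ge C_{1,i}N.$$
Take $h$ and $S$ from Proposition 1, and any block $I'\subset I$ of length $C_{1,i}N$. The event $\mathcal E(I',N)$ does not occur, so the nearest integers have a common value $m$ on $S\cap I'$.

By (8) and Proposition 3, $|h-m|\le\frac14$ on $\bar I$. Thus $|h(t_k)-m|\le2b$ on $S$, and $\|h-m\|\le5\beta$. Lemma 1(b), with $\ell=4w$ and $p=r(t)/C_*$, gives (10). If $I=\mathbb Z$, let $p\to\infty$. ∎

By Proposition 2, the theorem is false for $\kappa=0$, and the order $\log\mathsf{DR}$ cannot be reduced. For given parameters and a given window, independent uniform jitter works with probability at least $1-e^{-c(\log\mathsf{DR})^2}$.

### D. The Reconstruction Algorithm

Assume (1), use the clock of Theorem 3, and put $b=\lambda\,\mathsf{DR}^{-1/\alpha}$. Fix $\rho'>\rho$ and $\alpha'>\alpha$ with $(1+\alpha')\rho'<1-2\delta$. Let $\Phi(t)=\beta^2\operatorname{sinc}(\rho't)$.

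> **Algorithm 1: Recovery from Corrupted Modulo Samples**
>
> **Data:** $y[k]$ and $t_k$ for $k\in I$. **Result:** $\tilde g$.
>
> 1) For each sparse $E\subset I$, put $S=I\setminus E$ and $R_S=[\Phi(t_j-t_k)]_{j,k\in S}+b^2\,\mathrm{Id}$.
>
> 2) For each such $S$, minimize $v^\top R_S^{-1}v$ over $v\in y|_S+\mathbb Z^S$.
>
> 3) For the best pair $(S,v)$, return $\tilde g(t)=\sum_{k\in S}(R_S^{-1}v)_k\,\Phi(t-t_k)$.

**Corollary 1.** *There are constants $C_3$ and $C$ with the following property. Let $\mathsf{DR}\ge e^{Cw}$ and $|I|=\lceil C_3\log\mathsf{DR}\rceil$, and let $g$ explain $y$ on $I$. Then for some $m\in\mathbb Z$, the error $|\tilde g-g-2\lambda m|$ is at most $\lambda/2$ on $T\bar I$ and at most $e^{Cw}b\sqrt{\log\mathsf{DR}}$ on its middle third. The algorithm can be run in time $\mathsf{DR}^{O(1)}$.*

*Proof.* The function $\Phi(s-t)$ is the reproducing kernel of $\mathsf{PW}_{\pi\rho'}$ with squared norm $\beta^{-2}\rho'\|f\|_2^2$. The ridge regression identity gives
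$$v^\top R_S^{-1}v=\min_{f\in\mathsf{PW}_{\pi\rho'}}\Big\{\frac{\rho'\|f\|_2^2}{\beta^2}+\frac1{b^2}\sum_{k\in S}|f(t_k)-v_k|^2\Big\}, \tag{11}$$
and the minimizer is the function in step 3.

Take $W$ from (2) with $\tau=\rho'-\rho$ and an even $p=O(\log\mathsf{DR})$ such that $2ne^{-p}\le b/\beta$. Then $W\ge0$, and Fourier inversion gives $\int W\ge1/\tau\ge1$. Let $J$ be $\bar I$ enlarged by $n$ on each side, and put $V=(\mathbf 1_J*W)/\int W$. Then $0\le V\le1$, $\int V=|J|$, and $1-V\le b/\beta$ on $\bar I$.

Use $f=gV$ in (11), with the true outlier set and the correct unfolding. This shows that the best value is at most $Q=|J|+4|I|=O(\log\mathsf{DR})$. Since $\|f\|^2\le\rho'\|f\|_2^2$ on $\mathsf{PW}_{\pi\rho'}$, the output explains $y$ with bandwidth $\pi\rho'$, amplitude bound $\sqrt Q\beta$ and noise bound $\sqrt Qb$. So does $g$.

For large $\mathsf{DR}$, these bounds satisfy (7) with $\alpha'$ in place of $\alpha$. Theorem 3 gives both error bounds once $C_3$ is large.

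There are at most $2^{|I|}$ sets $S$. Step 2 is a closest vector problem. In dimension $j$, its rational instances can be solved in time $2^{O(j)}$ times a polynomial in the input length [14]. The eigenvalues of $R_S$ lie in $[b^2,\,b^2+|I|\beta^2]$. Working with $O(\log\mathsf{DR})$ bits therefore changes $Q$ by at most a constant factor. ∎

### E. The Case of Unbounded Noise

Let the $\eta[k]$ be independent, with any distributions such that $\mathbb P(|\eta[k]|>b)\le\delta_0<\delta$. Treat the exceedances as outliers. By Hoeffding's inequality, a block of length $j$ contains more than $\delta j+w$ of them with probability at most
$$\exp\big(-2((\delta-\delta_0)j+w)^2/j\big)\le e^{-8(\delta-\delta_0)w}.$$
The conclusion of Corollary 1 thus holds with probability at least $1-|I|^2e^{-8(\delta-\delta_0)w}$. If $w$ is a large multiple of $\log\log\mathsf{DR}$, this probability tends to one and the error on the middle third is $b\,(\log\mathsf{DR})^{O(1)}$. No moment assumption is needed.

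## V. Conclusion

### A. Summary of Results

The threshold $(1-2\delta)L=1+\alpha$ governs the tradeoff between sampling rate, outliers and noise in unlimited sampling. It holds for finite-energy signals on every separated set. One slightly jittered grid attains it for all bounded bandlimited signals, from windows whose length has optimal order.

### B. Future Directions

- **Constants.** The results are asymptotic in $\mathsf{DR}$, and the constants are not optimized. At moderate dynamic range without outliers, the bounds in [1], [2] may be better. The case of equality in (1) is not settled here.
- **Explicit clocks.** The clock in Theorem 3 comes from a probabilistic argument, and the decoder must know it. An explicit sequence would be useful.
- **Faster decoding.** We do not know whether the threshold can be reached in time polynomial in $\log\mathsf{DR}$.
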